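# Limits on Performance Guarantees for Network Revenue Management with Flexible Products and an Integer Programming Oracle

Claude

*Autonomous unpublished manuscript*

We study network revenue management with flexible products, where routes are assigned at the end of the selling horizon and each route has at most $L$ resources. Zhu and Topaloglu (2022) obtain a $1/(1+L)$ fraction of the optimal total expected revenue with a policy that solves integer programs. The NP-hardness of set packing does not limit such a policy, so it leaves open whether a solver could deliver a guarantee that is independent of $L$. We show that, for every sufficiently large fixed $L$, approximating the optimal total expected revenue within a factor of $\Omega(L/\log L)$ is PSPACE-hard. The result holds with unit capacities and independent, time-varying demand. Thus, unless PSPACE collapses to the third level of the polynomial hierarchy, no polynomial-time policy with an integer programming oracle guarantees more than an $O(\log L/L)$ fraction. To our knowledge, earlier PSPACE-hardness results for resource allocation with independent arrivals give only a fixed constant factor.

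## 1. Introduction

A provider who sells a flexible product promises service without specifying which resources will deliver it. Each admissible combination of resources is called a route. If routes are chosen after all sales are complete, then even deciding whether one more sale can be honored is an NP-complete packing problem. It is therefore natural to give a policy access to an integer programming solver.

Zhu and Topaloglu (2022) take this approach. Their policy obtains at least a $1/(1+L)$ fraction of the optimal total expected revenue, where $L$ bounds the number of resources in a route. They argue that this guarantee is within a logarithmic factor of the best possible, citing the hardness of set packing due to Hazan et al. (2006). That argument applies only to policies without a solver. The instances that come from set packing are deterministic, and one integer program solves them exactly. For the class of policies to which their own belongs, the argument does not exclude even a guarantee of 99%.

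**Contributions.** We show that a solver can improve the guarantee by at most a factor of order $\log L$, unless PSPACE collapses to the third level of the polynomial hierarchy. Specifically, for every sufficiently large fixed $L$, it is PSPACE-hard to approximate the optimal total expected revenue within a factor of $\Omega(L/\log L)$ when routes are assigned at the end of the horizon. Our instances have unit capacities, explicitly listed routes and no substitution between products. The result also limits upper bounds on the optimal revenue. Under the same complexity assumption, any bound computed in polynomial time with a solver is loose by a factor of $\Omega(L/\log L)$ on some instance.

The main difficulty is the size of the gap. A typical PSPACE reduction uses some customers to record the moves in a game, some to toss coins and some to check the outcome. A policy can then abandon one kind of customer and still keep a constant share of the revenue. We need a construction that works even when a policy gives up all but an $O(\log L/L)$ share. We therefore let the same customers play all of these roles. The undecided routes of early customers store proofs about later customers, and almost any substantial set of early sales forces later sales to agree with these proofs.

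The construction relies on delayed route assignments, time-varying demand and revenues that differ by polynomial factors. We make no claim about immediate assignments, and we do not close the logarithmic gap.

**Related Literature.** Ma et al. (2020) give the guarantee of $1/(1+L)$ without flexible products. Ma et al. (2024) show that this fraction is tight against the fluid linear program when $L$ is a prime power. Fotakis et al. (2026), building on Rubinstein and Singla (2026), give a gap of $\Omega(L/\log L)$ against the hindsight optimum. These gaps are suffered by the optimal policy too, so they do not limit guarantees relative to it. As in the last two papers, our instances place many cheap requests before fewer expensive ones.

Lee et al. (2024) strengthen the hardness of set packing to a factor of nearly $L/12$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This factor is larger than ours, but it applies only to policies without a solver. The closest results that apply to policies with a solver are by Papadimitriou et al. (2021) and Braverman et al. (2024) for online matching, and by DeHaan and Pashkovich (2024) for matroids. Each gives PSPACE-hardness within some fixed constant factor.

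We borrow several techniques. Our protocol uses the polynomials of Shamir (1992) and Shen (1992), and it sustains many claims at once in the manner of Condon et al. (1997). We use probabilistically checkable proofs of proximity (Ben-Sasson et al. 2006, Dinur and Reingold 2006), copies of variables tied by equality tests (Papadimitriou and Yannakakis 1991) and an encoding over expander neighborhoods (Alon et al. 1992). Our random tests play the role of the dispersers in Hazan et al. (2006). Storing a bit as a row or column of a grid is the binary case of a gadget in Lee et al. (2024).

**Organization.** Section 2 formulates the problem and Section 3 states our results. Section 4 collects the building blocks, and Section 5 constructs a network from a quantified Boolean formula. Sections 6 and 7 bound its revenue under true and false formulas. Section 8 concludes.

## 2. Problem Formulation

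We use a special case of the model in Zhu and Topaloglu (2022). Every resource has one unit of capacity. Product $j\in\mathcal J$ has revenue $f_j$ and an explicitly listed set $\mathcal R_j$ of routes, each containing at most $L$ resources. For a vector $\boldsymbol x$ of sales, $\mathcal F(\boldsymbol x)$ is the set of ways to assign pairwise disjoint routes to these sales. A policy must keep $\mathcal F(\boldsymbol x)\neq\varnothing$, but it selects the routes only after the last time period $T$.

Demand is independent across periods. In period $t$, there is at most one request, and it is for product $j$ with probability $\lambda_{jt}$. Equivalently, the probability of purchasing $j$ from assortment $S$ is $\lambda_{jt}\mathbf 1_{(j\in S)}$. With $J_{T+1}=0$, the value functions satisfy

$$J_t(\boldsymbol x)=J_{t+1}(\boldsymbol x)+\sum_{j\in\mathcal J}\lambda_{jt}\,\mathbf 1_{(\mathcal F(\boldsymbol x+\boldsymbol e_j)\neq\varnothing)}\Big[f_j+J_{t+1}(\boldsymbol x+\boldsymbol e_j)-J_{t+1}(\boldsymbol x)\Big]^+. \tag{1}$$

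The optimal total expected revenue is $J_1(\mathbf 0)$. Equation (1) is also the optimality equation for a provider who observes every request before accepting or rejecting it, so we adopt this view. We write $[n]=\{1,\dots,n\}$ and take logarithms in base two.

## 3. Limit on Performance Guarantees

The next theorem is our main result.

**Theorem 3.1 (Hardness of Approximation)** *There is an absolute constant $C$ such that, for every sufficiently large fixed $L$, it is PSPACE-hard under deterministic polynomial-time reductions to distinguish between*

$$J_1(\mathbf 0)\ge \frac12 \qquad\text{and}\qquad J_1(\mathbf 0)\le \frac{C\log L}{L}$$

*for instances of the problem in Section 2 in which every feasible set of sales earns at most one.*

An *oracle algorithm* is a randomized algorithm that runs in time polynomial in the size of the instance and may solve an integer program in one step. The polynomial may depend on $L$. On the instances of Section 2, the policy of Zhu and Topaloglu (2022) is implemented by such an algorithm.

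**Corollary 3.2 (Policies and Bounds with a Solver)** *Fix a sufficiently large $L$. Unless $\mathrm{PSPACE}=\Sigma_3^p$, no oracle algorithm does either of the following on all instances of Section 2.*

*(a) Implement a policy with total expected revenue at least $\frac{4C\log L}{L}\,J_1(\mathbf 0)$.*

*(b) Compute, with probability at least $2/3$, a number between $J_1(\mathbf 0)$ and $\frac{L}{4C\log L}\,J_1(\mathbf 0)$.*

*Proof:* A policy as in (a) earns at least $2C\log L/L$ in the first case of Theorem 3.1 and at most $C\log L/L$ in the second. Revenues lie in $[0,1]$, so a number of simulated sample paths that depends only on $L$ separates the cases with probability at least $2/3$. A number as in (b) is at least $1/2$ in the first case and at most $1/4$ in the second. Either way, $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. ■

We outline the proof of Theorem 3.1. Given a quantified Boolean formula, we create $K$ consecutive stages, where $K$ is proportional to $L$. Each stage has $K$ groups of customers, and each group can yield a revenue of one.

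Within a stage, the groups play an interactive protocol for the formula. Requests supply the random challenges, and acceptance decisions record the replies. If the formula is true, then a policy can serve most of every group. If it is false, then a valid record of the protocol agrees with substantial sales in only one group at a time, apart from a few rounds.

Earlier stages enforce agreement with valid records. Once a policy has earned a revenue of order $K\log K$, nearly every later request can be routed only if such records agree with it. Each remaining stage then yields a constant revenue. We thus separate revenues of order $K^2$ and $K\log K$.

## 4. Building Blocks

We use four standard tools. All finite fields below have characteristic two and can be constructed deterministically in time polynomial in their degree (Shoup 1990).

**Tail Bound:** If $Z$ is a sum of independent Bernoulli variables and $a>0$, then

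$$\mathbb P\{Z\ge a\}\le (3\,\mathbb E Z/a)^a. \tag{2}$$

In particular, this probability is at most $2^{-a}$ when $a\ge 6\,\mathbb EZ$.

**Codes:** For $q$ a power of two, we can encode $s$ bits by an $\mathbb F_2$-linear map into a word over $\mathbb F_q$ of length polynomial in $s$ and $q$, so that distinct messages give words agreeing in at most a $3/(2q)$ fraction of positions. To do so, take the smallest extension $\mathbb F$ of $\mathbb F_q$ with at least $2sq$ elements. View the bits as the coefficients of a polynomial $w$, and list the traces $\mathrm{Tr}_{\mathbb F/\mathbb F_q}(y\,w(x))$ for all $x,y\in\mathbb F$. For nonzero $w$, at most an $s/|\mathbb F|+1/q$ fraction of them vanish.

**Samplers:** For $\epsilon\in(0,1/2)$, there is $g\le\epsilon^{-O(1)}$ such that, for every $n$, we can construct permutations $\pi_1,\dots,\pi_g$ of $[n]$ in time polynomial in $n$ and $g$ with

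$$\mathbb E_v\big|\,\mathbb E_\alpha\, w(\pi_\alpha(v))-\mathbb E_u\,w(u)\big|\le\epsilon\qquad\text{for all } w:[n]\to[0,1]. \tag{3}$$

All indices in (3) are uniform. Take a constant-degree expander on $n$ vertices (see Dinur 2007) and power it until its nontrivial normalized eigenvalues have magnitude at most $\epsilon$. Splitting its adjacency matrix into permutation matrices gives (3).

**Proofs of Proximity:** There are absolute constants $k_0$ and $\eta_1\in(0,1]$ with the following property (Ben-Sasson et al. 2006, Dinur 2007). In polynomial time, we can convert a Boolean circuit into a list of constraints on its input bits and on auxiliary bits, each involving at most $k_0$ bits. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in at least a $1/20$ fraction of positions, then each of its extensions violates at least an $\eta_1$ fraction of the constraints.

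**Protocol for a Formula:** Let $\Phi$ be a quantified 3-CNF formula with $m$ variables and size $|\Phi|$. Deciding whether $\Phi$ is true is PSPACE-complete. We define polynomials $P_0,\dots,P_R$ in $m$ variables, where $R=m(m+1)$.

The polynomial $P_0$ is the product, over the clauses, of polynomials of degree at most three that give the truth values of the clauses at Boolean points. For $i=m,m-1,\dots,1$, we linearize each of the $m$ variables in turn and then eliminate the quantifier of variable $i$. Thus, each step $\ell$ acts on one coordinate $j$. Let $\xi^0$ and $\xi^1$ be the point $\xi$ with this coordinate set to zero and one, and put $u=P_{\ell-1}(\xi^0)$ and $v=P_{\ell-1}(\xi^1)$. The *rule of level $\ell$* sets $P_\ell(\xi)$ to

$$(1-\xi_j)\,u+\xi_j\,v,\qquad uv\qquad\text{or}\qquad u+v-uv$$

for a linearization, a universal quantifier or an existential quantifier, respectively. All total degrees are at most $D=3m|\Phi|$. The polynomial $P_R$ is the constant one if $\Phi$ is true and zero otherwise.

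The protocol has $H$ rounds and uses a field $\mathbb F$ with distinct elements $\zeta_1,\dots,\zeta_{2H}$. A *claim* at level $\ell$ is a pair $(\xi,y)$, and it is true if $P_\ell(\xi)=y$. We start with the single claim $(\mathbf 0,1)$ at level $R$ and never delete claims. Each round has three steps.

- For each $\ell\in[R]$, let $\gamma_\ell:\mathbb F\to\mathbb F^m$ be the curve of degree less than $2H$ that maps $\zeta_{2i-1},\zeta_{2i}$ to $\xi^0,\xi^1$ for the $i$-th claim $(\xi,y)$ at level $\ell$. It maps the unused $\zeta_i$ to the origin. A level never has more than $H$ claims.
- The prover sends univariate polynomials $\mu_1,\dots,\mu_R$ of degree at most $2HD$. They are *consistent* if, for each such claim, the rule of level $\ell$ applied to $\mu_\ell(\zeta_{2i-1})$ and $\mu_\ell(\zeta_{2i})$ returns $y$.
- A *challenge* $\rho\in\mathbb F$ arrives. For each $\ell\in[R]$, we add the claim $(\gamma_\ell(\rho),\mu_\ell(\rho))$ at level $\ell-1$.

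A transcript is *valid* if all messages are consistent and all claims at level zero are true. Validity can be checked in polynomial time. The *prefix* of a round is the part of the transcript preceding its challenge. The next lemma shows that a valid transcript for a false formula needs an unusual challenge in almost every round.

**Lemma 4.1 (Protocol)** *If $\Phi$ is true, then the prover has a strategy that gives a valid transcript for all challenges. If $\Phi$ is false, then each prefix $h$ determines a set $\mathsf{Bad}(h)$ of at most $2HD$ challenges, such that every valid transcript has fewer than $R$ rounds in which the challenge lies outside the set determined by the prefix.*

*Proof:* If $\Phi$ is true, then sending $\mu_\ell=P_{\ell-1}\circ\gamma_\ell$ is consistent and keeps all claims true.

If $\Phi$ is false, then the initial claim is false. Let $\ell$ be the lowest level with a false claim at the start of a round. Define $\mathsf{Bad}(h)$ as the set of roots of $\mu_\ell-P_{\ell-1}\circ\gamma_\ell$ when $\ell\ge1$ and this polynomial is nonzero, and as empty otherwise. In a valid transcript, $\ell\geq 1$, and consistency with the false claim makes this polynomial nonzero. A challenge outside $\mathsf{Bad}(h)$ then creates a false claim at level $\ell-1$. The lowest false level starts at $R$, never rises and never reaches zero, so it drops fewer than $R$ times. ■

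## 5. Construction of the Network

Let $K$ be a sufficiently large power of two, and let $\kappa$ be the power of two in $[\log K,2\log K)$. Then $\kappa^2$ divides $K$. Set

$$\delta=K^{-3},\qquad q=4K^6,\qquad Q=32K^9,\qquad \epsilon=K^{-21},\qquad H=K^4R,$$

and let $g$ be the number of permutations in (3). With the absolute constants $k=k_0+1$, $\eta_0=\eta_1/2$ and $\eta=\eta_0/(28k)$, set

$$r=\lceil 12\kappa/\eta\rceil,\qquad d=1+12krK/\kappa^2.$$

We treat $K$ as fixed, and $o(1)$ refers to $|\Phi|\to\infty$. By repeating clauses, we may assume that $|\Phi|$ exceeds any given function of $K$.

**Selling Horizon:** There are $K$ consecutive *stages*, each with its own ordered list of $K$ *groups*. A stage consists of $H$ *rounds*. A round consists of one *block* for each group of the stage, in order. A block of group $G$ consists of $N_G$ *slots*, where $N_G$ is specified below. A slot consists of $q$ time periods, indexed by the symbols in $\mathbb F_q$.

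Group $G$ has $n_G=HN_G$ slots, and each of its requests has revenue $1/n_G$. Every slot has a resource that all of its requests need. Thus, a block yields at most $1/H$ and a group yields at most one.

One request arrives in each period, independently of other periods. It carries a uniform *coin* in $\mathbb F_Q$, and its *label* is the pair formed by its period and its coin. It also carries tests and calls, which we define shortly. Each possible request is a separate product.

**Scripts:** Group $G$ runs the protocol over the field with $Q^{N_G}$ elements. We identify this field with $\mathbb F_Q^{N_G}$, so a challenge has one coordinate for each slot of a block. A *script* for a stage consists of a valid transcript for each of its groups.

Given a script, the *codeword* of $G$ in a round is the $q$-ary encoding of that round's prefixes for all later groups in the same stage. We pad prefixes so that the code length $N_G^0$ does not depend on the round. The last group of a stage encodes a single zero. We will choose $N_G$ to be a multiple of $N_G^0$, and we repeat the codeword to length $N_G$.

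A label in the $i$-th slot of a block of $G$ *conforms* to the script if its period is indexed by the $i$-th symbol of the codeword of $G$, and its coin is the $i$-th coordinate of the challenge of $G$, in that round.

**Memory of a Group:** Fix a group $G$ outside the last stage. We suppress the dependence of the following objects on $G$. Let $z$ denote a tuple of scripts, one for each later stage. For a label $e$ in a later stage, let $\chi_z(e)$ be one if $e$ conforms to the script of its stage and zero otherwise.

Form a list $(e_i:i\in I)$ of the labels in later stages, with repetitions. Each group in these stages fills an equal share of the list, and labels in the same group appear equally often. Let $\omega_1,\dots,\omega_g$ be permutations of $I$ satisfying (3). For $p\in I$ and $U\subseteq[g]$, define the parity

$$y_{pU}(z)=\bigoplus_{\beta\in U}\chi_z\big(e_{\omega_\beta^{-1}(p)}\big).$$

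Writing $\triangle$ for symmetric difference, we have

$$y_{pU}(z)\oplus y_{p,U\triangle\{\beta\}}(z)=\chi_z(e_i)\qquad\text{whenever } p=\omega_\beta(i). \tag{4}$$

The next lemma provides constraints that certify these parities. Its proof is in Appendix A.

**Lemma 5.1 (Constraint Systems)** *For each $(p,U)$, we can construct in polynomial time a system of Boolean constraints with its own output variable $Y_{pU}$. All systems have the same number $\nu$ of constraints, and they may share other variables. Each constraint lists $k$ variables, of which the first is the output of its system and the rest are not outputs. Furthermore:*

*(a) For every $z$, some assignment satisfies all systems and has $Y_{pU}=y_{pU}(z)$ for all $(p,U)$.*

*(b) If an assignment violates less than an $\eta_0$ fraction of each system in a nonempty collection, then there is a single $z$ with $Y_{pU}=y_{pU}(z)$ throughout the collection.*

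Create $B$ *cells* for each occurrence of a variable in a constraint, where $B$ is specified below. The cells of one variable form its *cloud*. There are $M=kB\nu|I|2^g$ cells in total. We denote the cells of $Y_{pU}$ by $(p,U,b)$ for $b\in[B\nu]$ and refer to them as *output cells*. There are $M/k$ output cells.

A *test* picks a uniform constraint among all systems. For each of its $k$ positions, the test picks a pair of independent uniform cells from the cloud of the variable in that position. An assignment of bits to cells *passes* the test if the cells in each pair agree and the resulting $k$ bits satisfy the constraint. Each request of $G$ carries $r$ tests, independent of each other and of its coin.

**Sizes of the Groups:** We choose the sizes from the last group to the first. In the last stage, set $N_G=N_G^0|\Phi|$. For any other group, let $T_G$ be the number of periods in later stages and set

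$$B=H\,N_G^0\,|\Phi|\,T_G^2,\qquad n_G=MK/\kappa^2. \tag{5}$$

These quantities depend only on later groups. In all cases, $N_G$ is a multiple of $N_G^0$ and is at least $|\Phi|$.

**Calls:** For a group $G$ outside the last stage, identify its slots with $[n_G]$, and let $\pi_1,\dots,\pi_g$ be permutations of $[n_G]$ satisfying (3). Fix a map $\mathsf{out}$ from $[n_G]$ onto the output cells whose preimages all have size $kK/\kappa^2$. An *address* is a pair $(\alpha,\beta)\in[g]^2$. At slot $u$, this address *points to* the two cells

$$(p,U,b)=\mathsf{out}(\pi_\alpha^{-1}(u))\qquad\text{and}\qquad(p,U\triangle\{\beta\},b).$$

A request with label $e$ carries $K$ *calls*, drawn independently given $e$. A call first picks a uniform group $G$ among all $K^2$ groups, and it is void unless $G$ is in an earlier stage. If it is not void, then it uses the memory of $G$ as follows. It picks $i$ with $e_i=e$, as well as $\alpha,\beta,U,b$, uniformly and independently. It then picks a uniform $v$ with $\mathsf{out}(v)=(\omega_\beta(i),U,b)$, and goes to address $(\alpha,\beta)$ at slot $\pi_\alpha(v)$. By (4), the parities for the two cells that the call points to differ exactly when $\chi_z(e)=1$.

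**Resources and Routes:** Each cell has a $d\times d$ grid of resources. Let $c$ be an absolute constant with $g^2\le K^c$. Each slot outside the last stage has a *switchboard*, which is a $c\times K$ array of resources. We represent its addresses by distinct sets that contain one resource from each row.

A route for a request is specified by three choices.

- Leave at most one address of the request's own slot *open*.
- Give a bit to each cell in the request's tests and to each cell that the open address points to. All its tests must pass, and the two cells of the open address must receive different bits.
- For each of these cells, select a row of its grid if its bit is zero and a column if its bit is one.

The route uses the slot resource, the selected rows and columns, all of its own switchboard except the open address, and the resources of the addresses to which its calls go. In the last stage, there are no tests or switchboards, so a request has a single route. A product with no route is never sold and may be deleted.

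Every route has at most

$$1+2cK+(2kr+2)\,d\ \le\ C_1K \tag{6}$$

resources for an absolute constant $C_1\geq 1$, because $r=O(\kappa)$ and $d=O(K/\kappa)$.

Each of the $K^2$ steps in choosing the sizes increases them polynomially. A request involves a constant number of random choices from sets of polynomial size, and it has a constant number of routes. We can therefore list all products, routes and request probabilities in time polynomial in $|\Phi|$.

## 6. Revenue under a True Formula

**Proposition 6.1 (True Formula)** *If $\Phi$ is true, then $J_1(\mathbf 0)\ge K^2/2$.*

*Proof:* We run the strategy of Lemma 4.1 for every group. At the start of a round, all prefixes and hence all codewords of the round are known. In each slot, we *designate* the request whose period is indexed by the corresponding symbol of the codeword. The coins of the designated requests in a block form its challenge, whether or not we sell to them. The resulting transcripts form scripts to which all designated labels conform.

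We accept only designated requests, and we reject one only in the following cases.

- A cell in its tests has appeared in the tests of $d-1$ earlier designated requests.
- Two calls observed so far, including its own, go to the same slot or point to a common cell.

We first check feasibility. For each memory, take the assignment in Lemma 5.1(a) for the final scripts, and give each cell the bit of its variable. All tests pass. At most one call of an accepted request goes to any slot. If there is one, then the sale in that slot, if any, leaves its address open. This is permitted because the caller's label conforms, so the two cells differ by (4). Each cell is needed by at most $d-1$ sales for tests and at most one for an open address. These sales can use distinct parallel lines of its grid. Thus, the final sales are feasible, as are all their subsets.

Consider the first reason for rejection. Designation depends only on coins, so the tests of designated requests are independent. A cloud's size is proportional to the number of occurrences of its variable, so a test contains a given cell with probability at most $2k/M$. By (5), the expected number of other designated requests that test this cell is at most $2krn_G/M=(d-1)/6$. By (2), the first reason applies with probability at most $2kr\,2^{-(d-1)}\le1/4$.

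For the second reason, condition on all labels and consider two calls to a group $G$. Fix the first call and the choices $i,\alpha,\beta,U$ of the second. At most one value of $b$ can lead to the same slot, and at most one can lead to a common cell. The calls therefore collide with probability at most $2/B$. At most $KT_G$ calls can go to $G$, so (5) bounds the probability of any collision, over all groups, by $K^4/|\Phi|=o(1)$.

Each designated request is thus accepted with probability at least $1/2$. Their total revenue is $K^2$. ■

## 7. Revenue under a False Formula

Assume that $\Phi$ is false and fix a deterministic optimal policy. Let $V_G$ be its revenue from group $G$, which equals the fraction of slots of $G$ with a sale. A script *serves* a block of $G$ if at least $\delta N_G$ of the labels sold in this block conform to the script. The next lemma holds simultaneously for all scripts, including those chosen in hindsight.

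**Lemma 7.1 (One Block per Round)** *With probability $1-o(1)$, every script for every stage serves two or more blocks in fewer than $KR$ rounds.*

*Proof:* Fix a block of a group $G$ and condition on the history before it. In any earlier block of the same round, the periods with a sale define a partial word over $\mathbb F_q$. Fewer than $s=2/\delta$ codewords agree with this word in at least a $\delta$ fraction of all positions. Otherwise, since $s^2=q$, inclusion-exclusion on $s$ of the agreement sets would give

$$1\ \ge\ s\delta-\binom s2\frac{3}{2q}\ \ge\ 2-\frac34.$$

Each of these codewords determines a prefix for $G$. Over all earlier blocks of the round, we get at most $2K/\delta$ candidate prefixes. Their sets $\mathsf{Bad}(h)$ contain at most $4KHD/\delta$ challenges in total.

Fix one such challenge. A slot of the current block has a request whose coin matches the corresponding coordinate with probability at most $q/Q=\delta/8$. By (2), at least $\delta N_G$ slots have a match with probability at most $2^{-\delta|\Phi|}$. There are polynomially many blocks and challenges to consider, so with probability $1-o(1)$ this never occurs.

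On this event, suppose that a script serves a block of $G$ and an earlier block of the same round. Its prefix $h$ for $G$ is then a candidate, and its challenge has a match in at least $\delta N_G$ slots. Hence, the challenge is outside $\mathsf{Bad}(h)$. By Lemma 4.1, this happens in fewer than $R$ rounds for each of the $K$ groups. ■

We call a group outside the last stage *active* if some set containing at least $3/4$ of its output cells has the following property. For every assignment of bits to cells that passes all tests of the group's sales, there is a $z$ such that each cell $(p,U,b)$ in the set has the bit $y_{pU}(z)$. For an active group, we fix one such set as a function of its sales, and call its cells *reliable*. Reliability is thus determined before later stages begin and does not depend on the final routes.

**Lemma 7.2 (Reliable Memory)** *With probability $1-o(1)$, every group $G$ outside the last stage with $V_G\ge\kappa/K$ is active.*

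*Proof:* Fix $G$. For a set $A$ of cells and a set $\mathcal C$ of constraints, consider two families of tests:

1. the tests in which some pair has exactly one cell in $A$;
2. the tests whose constraint is in $\mathcal C$ and whose cells all lie in $A$.

There are at most $2^M+2^{2M}\le2^{3M}$ such families. Fix one with probability at least $\eta$. The expected number of requests of $G$ with no test in it is at most $qn_G(1-\eta)^r\le qn_G2^{-12\kappa}$. Put $a=\kappa n_G/K=M/\kappa$. Since $3qn_G/a\le12K^7\le2^{8\kappa}$, by (2), the probability of having at least $a$ such requests is at most $2^{-4\kappa a}=2^{-4M}$.

Therefore, with probability at least $1-2^{-M}$, every set of at least $a$ requests has a test in each family whose probability is at least $\eta$. Assume this event and $V_G\ge\kappa/K$, so that the sales of $G$ form such a set.

Join two cells if they form a pair in a test of a sale. If $A$ is a union of connected components, then the first family contains no test of a sale, so its probability is less than $\eta$. Include each component in $A$ independently with probability $1/2$. Averaging shows that a random test has a pair in different components with probability less than $2\eta$.

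Let $A^*$ contain one largest component from each cloud. If the components of a cloud have relative sizes $s_1\ge s_2\ge\cdots$, then $1-s_1\le1-\sum_is_i^2$. The right side is the probability that a pair from this cloud lies in different components. Hence, each of the $2k$ cells of a random test is outside $A^*$ with probability less than $2\eta$. Applying this to the first position, less than a $2\eta$ fraction of the output cells are outside $A^*$.

Call a constraint *enforced* if some sale tests it with all cells in $A^*$. Take the second family with $A=A^*$ and $\mathcal C$ the unenforced constraints. It contains no test of a sale, so its probability is less than $\eta$. The fraction of unenforced constraints is therefore less than $(4k+1)\eta$. Call a system *good* if less than an $\eta_0$ fraction of its constraints are unenforced. By Markov's inequality, the fraction of output cells that lie in $A^*$ and belong to good systems is at least

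$$1-2\eta-\frac{(4k+1)\eta}{\eta_0}\ \ge\ 1-\frac{7k\eta}{\eta_0}\ =\ \frac34.$$

These cells have the required property. An assignment that passes the tests of all sales is constant on components. Giving each variable the bit of its component in $A^*$ satisfies every enforced constraint. Lemma 5.1(b), applied to the good systems, then provides $z$. ■

A call *binds* an active group $G$ if it goes to a slot of $G$ with a sale and points to two reliable cells. Given the sales of $G$, let $\theta_G(e)$ be the probability that a call with label $e$ binds $G$, conditional on picking $G$. The next lemma shows that a policy cannot arrange its sales to shield many labels from binding calls.

**Lemma 7.3 (Binding Calls)** *Let $G$ be active, and let $e$ be a uniform label of any one group in a later stage. Then $\mathbb E\,[V_G/2-\theta_G(e)]^+\le3K^2\epsilon$.*

*Proof:* Let $w(v)$ be the fraction of $\alpha\in[g]$ for which slot $\pi_\alpha(v)$ has a sale. Let $\psi(p)$ be the fraction of output cells with first index $p$ that are unreliable, and put $\overline\psi(i)=\mathbb E_\beta\,\psi(\omega_\beta(i))$. By (3), for uniform $v$ and $i$,

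$$\mathbb E\,|w(v)-V_G|\le\epsilon,\qquad \mathbb E\,[\overline\psi(i)-1/4]^+\le\epsilon. \tag{7}$$

Consider a call that has picked $i$. Given $\beta$, both $U$ and $U\triangle\{\beta\}$ are uniform, so both cells are reliable with probability at least $1-2\overline\psi(i)$. The cells do not depend on $\alpha$, and the probability over $\alpha$ of reaching a sale is $w(v)$. The call therefore binds with probability at least

$$V_G\big(1-2\overline\psi(i)\big)-\mathbb E\big\{|w(v)-V_G|\ \big|\ i\big\}\ \ge\ \frac{V_G}2-2\big[\overline\psi(i)-1/4\big]^+-\mathbb E\big\{|w(v)-V_G|\ \big|\ i\big\}.$$

When $i$ is uniform, so is $v$. Since $\theta_G(e)$ averages the binding probability over the indices with $e_i=e$, convexity and (7) give $\mathbb E_i[V_G/2-\theta_G(e_i)]^+\le3\epsilon$. The labels of any group in a later stage fill at least a $1/K^2$ share of the list with equal multiplicities, which gives the result. ■

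We now combine the three lemmas.

**Proposition 7.4 (False Formula)** *If $\Phi$ is false, then $J_1(\mathbf 0)\le40K\kappa$.*

*Proof:* For a given stage, let $\mathcal A$ be the set of active groups in earlier stages, and put $X=\sum_{G\in\mathcal A}V_G$. Call the stage *guarded* if $X\ge32K\kappa$. We show that, with probability $1-o(1)$, each guarded stage yields at most five. Condition on the history before a guarded stage.

Call a label $e$ of this stage *neglected* if $\sum_{G\in\mathcal A}[V_G/2-\theta_G(e)]^+>1$. By Lemma 7.3 and Markov's inequality, at most a $3K^4\epsilon$ fraction of the labels of any group are neglected. A group $G'$ has $qQn_{G'}$ labels, each sold at most once. Its revenue from neglected labels is thus at most $3K^4\epsilon qQ=384/K^2\le1/K$. Neglected labels contribute at most one over the stage.

Call $\Gamma\subseteq\mathcal A$ *light* if $\sum_{G\in\Gamma}V_G\le X/2$. A request is *confined* to $\Gamma$ if its label is not neglected and every group bound by its calls is in $\Gamma$. For a light set $\Gamma$ and a label $e$ that is not neglected, each call binds a group outside $\Gamma$ with probability

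$$\frac1{K^2}\sum_{G\in\mathcal A\setminus\Gamma}\theta_G(e)\ \ge\ \frac{X/4-1}{K^2}.$$

The $K$ calls are independent, so a request is confined to $\Gamma$ with probability at most $\exp(1-8\kappa)\le3K^{-8}$. In a block with $N$ slots, the expected number of such requests is at most $3qNK^{-8}\le N/(6K)$. By (2), their number reaches $N/K$ with probability at most $2^{-|\Phi|/K}$. There are at most $2^{K^2}$ sets $\Gamma$ and $K^2H$ blocks. Hence, with probability $1-o(1)$,

$$\text{every block with $N$ slots in a guarded stage has fewer than $N/K$ requests confined to each light set.} \tag{8}$$

Fix a sample path on which (8) and the conclusions of Lemmas 7.1 and 7.2 hold, along with any feasible final route assignment. Every row of a grid meets every column, so all routes that use a cell give it the same bit. Give unused cells the bit zero. These bits pass the tests of all sales. Each active group $G$ therefore has a tuple of scripts $z_G$ that agrees with its reliable cells. Different groups may have different tuples.

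Suppose that a sale with label $e$ has a call that binds $G$. This sale occupies the resources of the called address. Distinct addresses are distinct sets of equal size, so the sale in the called slot must leave precisely this address open. The two reliable cells that it points to then have different bits. By (4),

$$\text{a sale whose call binds $G$ has a label that conforms to $z_G$.} \tag{9}$$

Return to a guarded stage. Call a round *exceptional* if, for some $G\in\mathcal A$, the script in $z_G$ serves two or more of its blocks. By Lemma 7.1, there are at most $K^3R=H/K$ exceptional rounds. Each round yields at most $K/H$, so these rounds contribute at most one.

In any other round, associate with each block the set $\Gamma$ of groups $G\in\mathcal A$ whose script serves it. These sets are disjoint, so at most one is not light. Blocks whose sets are not light thus contribute at most $1/H$ per round and at most one over the stage.

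Consider a remaining block, with $N$ slots and a light set $\Gamma$. By (8), fewer than $N/K$ of its sales are confined to $\Gamma$. Any other sale whose label is not neglected binds some $G\notin\Gamma$, and so conforms to $z_G$ by (9). Since the script in $z_G$ does not serve the block, there are at most $K^2\delta N=N/K$ such sales in total. Apart from neglected labels, the block yields at most $2/(KH)$. These blocks contribute at most two over the stage. Altogether, a guarded stage yields at most $1+1+1+2=5$.

Since $X$ never decreases from one stage to the next, the unguarded stages form an initial segment. The last of them yields at most $K$. Before it, active groups yield less than $32K\kappa$, and the other groups yield at most $K^2\cdot\kappa/K$ by Lemma 7.2. The total revenue on our sample path is therefore at most $33K\kappa+6K$. The excluded paths have probability $o(1)$ and yield at most $K^2$, so the expected revenue is at most $40K\kappa$. ■

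**Proof of Theorem 3.1:** Let $K$ be the largest power of two with $C_1K\le L$. By (6), every route in the network of Section 5 has at most $L$ resources. Divide all revenues by $K^2$, so that every feasible set of sales earns at most one. If $\Phi$ is true, then Proposition 6.1 gives $J_1(\mathbf 0)\ge1/2$. If $\Phi$ is false, then Proposition 7.4 and $L/(2C_1)<K\le L$ give

$$J_1(\mathbf 0)\ \le\ \frac{40\kappa}{K}\ \le\ \frac{160\,C_1\log L}{L}.$$

The construction takes deterministic polynomial time for fixed $L$, so the theorem holds with $C=160\,C_1$. ■

## 8. Conclusions

For large fixed $L$, independent demand and route assignments at the end of the horizon, the best guarantee of a polynomial-time policy with an integer programming oracle lies between $1/(1+L)$ and $O(\log L/L)$, unless $\mathrm{PSPACE}=\Sigma_3^p$. The nearly linear loss in $L$ therefore persists even when all packing problems can be solved for free.

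Two questions remain. The first is whether a solver can gain the remaining logarithmic factor. In our proof, this factor arises because a request can miss all earlier sales with a probability that falls only exponentially in their revenue. The second is whether similar hardness holds under immediate route assignments. Our policy for true formulas chooses early routes after seeing later coins, so that setting would need a different construction.

## Appendix A: Constraint Systems

*Proof of Lemma 5.1:* Represent tuples of transcripts by bit strings of a fixed length, and let $\mathsf{Enc}$ be the code of Section 4 over $\mathbb F_2$. Distinct codewords differ in at least a $1/4$ fraction of positions.

For each $(p,U)$, consider a circuit with two input strings $W$ and $W'$, each as long as a codeword. It accepts if $W=\mathsf{Enc}(z)$ for a tuple of scripts $z$ and every bit of $W'$ equals $y_{pU}(z)$. This circuit has polynomial size, since it can recover the message by linear algebra, check the validity of the transcripts and compute the parity.

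Apply the proof of proximity to each circuit. Use the same variables $W$ in all systems and separate auxiliary variables in each. Replace every bit of $W'$ with the single variable $Y_{pU}$. In each constraint, list $Y_{pU}$ first, followed by its other variables, and fill any remaining positions up to $k$ with the first bit of $W$. The constraint ignores positions that it does not need.

Let $\nu$ be the largest number of constraints in a system, and repeat each list cyclically to length $\nu$. Every original constraint retains at least half of its relative weight, so the rejection fraction is at least $\eta_1/2=\eta_0$.

For part (a), set $W=\mathsf{Enc}(z)$ and $Y_{pU}=y_{pU}(z)$, and extend to the auxiliary variables of each system.

For part (b), consider any system in the collection. Its input $(W,W')$ differs from an accepted input in less than a $1/20$ fraction of positions. A wrong value of $Y_{pU}$ would change half of all positions. Hence, there is a $z$ with $Y_{pU}=y_{pU}(z)$ such that $W$ differs from $\mathsf{Enc}(z)$ in less than a $1/10$ fraction of positions. At most one codeword is this close to $W$, so $z$ is the same for all systems in the collection. ■
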